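\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\om{\mathbf{\Omega}}
\def\lf{\underline{f}}
\def\uf{\overline{f}}
\def\eps{\varepsilon}

\begin{document}
\title[Exponential convergence from tri-diagonal matrices]{Exponential convergence to the global minimum from tri-diagonal moment matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the global minimum of a continuous subanalytic function on a compact subanalytic set can be enclosed, for all large $r$, in an interval of length $e^{-cr}$ computed from the $r$-th tri-diagonal matrix of Lasserre's pushforward hierarchy. The smallest eigenvalue of this matrix has an error of order $r^{-2}$ already for a linear function. The new bounds come from roots of explicit univariate polynomials of degree $2r+1$. With one more moment sequence per variable, a unique minimizer is also recovered at an exponential rate. No method based on these matrices converges faster than exponentially for all analytic functions, and none improves the exponent $2$ for all $C^\infty$ functions.
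\end{abstract}
\maketitle

\section{Introduction}

This paper shows that the tri-diagonal matrices which Lasserre \cite{lasserre} attaches to a global optimization problem determine the optimal value far more accurately than their extreme eigenvalues do. For polynomial and analytic problems, the rate $r^{-2}$ of the smallest eigenvalue can be replaced by an exponential rate, from above and from below, without computing any additional moment.

\subsection*{Background}
Let $f$ be continuous on a compact set $\om\subset\R^n$, with minimum $\lf$ and maximum $\uf$. Let $\lambda$ be a probability measure with support $\om$, and let $\#\lambda$ be its pushforward by $f$, with moments $\#\lambda_i=\int f^i\,d\lambda$. Put
\begin{equation}\label{tau}
\tau_r=\inf\Big\{\int f\,P(f)^2\,d\lambda:\ \int P(f)^2\,d\lambda=1,\ P\in\R[y],\ \deg P\le r\Big\}.
\end{equation}
This number depends only on $\#\lambda_1,\dots,\#\lambda_{2r+1}$. It is the smallest eigenvalue of the $(r+1)\times(r+1)$ Jacobi matrix $J_r$ of $\#\lambda$, which is defined whenever $f$ takes more than $r$ values. The main theorem of \cite{lasserre} states that $\tau_r\downarrow\lf$, together with the symmetric statement for $\uf$.

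Later work concerns the speed of this convergence. Slot and Laurent \cite{slot} proved $\tau_r-\lf=O(\log^2r/r^2)$ for polynomial $f$ and Lebesgue measure, under a weak geometric condition on $\om$. Their proof uses only that $f$ is Lipschitz. Zhao \cite[Section 18]{zhao} shows that the logarithm is needed under that condition alone. He obtains the quadratic rate when the mass of the sublevel sets is doubling, and he treats subanalytic sets by expanding this mass in powers and logarithms. No better general rate is possible for $\tau_r$, since its error is of exact order $r^{-2}$ for $f(x)=x$ and for $f(x)=x^{2k}$ on $[-1,1]$; see de Klerk and Laurent \cite{deklerk} and \cite{slot}.

\subsection*{Contribution}
There are three results.

\medskip
{\bf I.} From $\#\lambda_1,\dots,\#\lambda_{2r+1}$ we construct an interval $[\ell_r,u_r]$ with $u_r\le\tau_r$. The only other input is a crude bound on $\uf-\lf$. Both endpoints tend to $\lf$ for every continuous $f$. If the data are subanalytic, which includes polynomial and analytic $f$ on all the compact examples of \cite{lasserre}, then for some $c>0$ and all large $r$,
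\[
\ell_r\le\ell_{r+1}\le\lf\le u_{r+1}\le u_r,\qquad u_r-\ell_r\le e^{-cr}
\]
(Theorem \ref{th-main}).

\medskip
{\bf II.} The conclusion of \cite{lasserre} points out that the method gives no approximation of minimizers. We show that the $n$ further sequences $\int x_jf^i\,d\lambda$ recover a unique minimizer at an exponential rate (Theorem \ref{th-min}). For rates obtained from the optimal densities of the multivariate hierarchy, see Schlosser \cite{schlosser}.

\medskip
{\bf III.} The first result is sharp in three respects (Theorem \ref{th-opt}). No rule based on these moments converges faster than exponentially for all analytic $f$. No rule achieves $O(r^{-2-\gamma})$ with $\gamma>0$ for all $C^\infty$ functions. Finally, the restriction to large $r$ is necessary, because an upper bound that is valid for every instance at level $r$ is never smaller than $\tau_r$.

\medskip
The method is to test a trial value $a$ by integrating a polynomial in $f-a$. When $a=\lf$, the polynomial annihilates a number of terms proportional to $r$ in the expansion of $\#\lambda$ at $\lf$. When $a$ is slightly larger than $\lf$, a positive contribution appears. The main point is that this positivity holds on the whole range from $\lf+e^{-cr}$ to $\tau_r$, so that spurious roots are excluded.

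Several ingredients are classical. Annihilating the terms of an expansion is the principle of Richardson extrapolation \cite{sidi}. Singularities are located through algebraic equations by Eckhoff \cite{eckhoff} and by Batenkov and Yomdin \cite{by} for jumps of piecewise smooth functions, and by Batenkov \cite{batenkov} for densities that satisfy a differential equation of known order and degree. Our test polynomials are confluent Jacobi--Pi\~neiro polynomials multiplied by a power of $1-y$; for the Mellin transforms of this family see Smet and Van Assche \cite{smet}. The expansion at $\lf$ follows from a theorem of Comte, Lion and Rolin \cite{clr}.

\section{Main result}

\subsection{Notation, definitions and preliminary results}
Throughout, $N=2r+1$ and $\N=\{0,1,\dots\}$. After dividing $f$ by a known bound, we assume that $\uf-\lf\le1$. We discuss only $\lf$; for $\uf$, replace $f$ by $-f$.

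\subsection*{Measures of type $(q,L)$}
Let $q,L\ge1$ be integers. A finite signed measure $\nu$ on $[0,1]$ has \emph{type $(q,L)$} if, for all small $y>0$ and some $K_0\ge1$,
\begin{equation}\label{expansion}
V(y):=\nu([0,y])=\sum_{j\ge0}\ \sum_{l=0}^{L-1}c_{jl}\,y^{j/q}\log^l(1/y),\qquad |c_{jl}|\le K_0^{j+1}.
\end{equation}
Its \emph{exponent} $\alpha$ is the least $j/q$ for which some $c_{jl}\ne0$, and $\alpha=\infty$ if there is none. If $\alpha<\infty$ and $\beta$ is the largest $l$ with $c_{q\alpha,l}\neq0$, then
\begin{equation}\label{leading}
V(y)\sim c_*\,y^\alpha\log^\beta(1/y)\quad(y\downarrow0),\qquad c_*:=c_{q\alpha,\beta}.
\end{equation}
In particular $c_*>0$ if $\nu\ge0$. A measure of type $(q,L)$ also has type $(s!,s)$ for every $s\ge\max(q,L)$.

We write $\nu_f$ for the pushforward of $\lambda$ by $f-\lf$. If it has a type, then its exponent is finite, because $0$ lies in its support.

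\subsection*{Subanalytic data}
Here ``subanalytic'' means globally subanalytic; see \cite{cm}. This class contains the semialgebraic sets and functions. It also contains the restriction to a compact subanalytic set of any function analytic near that set. We call the data $(\om,f,\lambda)$ \emph{subanalytic} if $\om$ and the continuous function $f$ are subanalytic, and $\lambda$ has a subanalytic density $w\ge0$ with respect to the Hausdorff measure of dimension $d=\dim\om$ on $\om$. Lebesgue measure on a box, ball or simplex, surface measure on a sphere, and counting measure on a finite set are examples.

\begin{prop}\label{prop-sub}
Let the data be subanalytic and let $g:\om\to\R$ be bounded and subanalytic. Then the pushforward of $g\lambda$ by $f-\lf$ has type $(q,L)$ for some $q,L$.
\end{prop}
\begin{proof}
We may assume $g\ge0$. Then $V(y)$ is the $(d+1)$-dimensional volume of
\[
\{(\x,z):\ \x\in\om,\ f(\x)\le\lf+y,\ 0<z<g(\x)w(\x)\}.
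\]
The theorem of \cite{clr} (see also \cite{cm}) says the following: if the fibres of a subanalytic family have dimension at most $d+1$ and finite $(d+1)$-volume, then this volume is a polynomial in subanalytic functions of the parameter and logarithms of positive subanalytic functions.

Near $0^+$, a subanalytic function of one variable either vanishes or equals $y^{j/q}h(y^{1/q})$, with $j\in\mathbb Z$, $h$ analytic at $0$ and $h(0)\ne0$ \cite{dries}. Substitution gives \eqref{expansion}, except possibly for finitely many terms with $j<0$. These are absent because $V$ is bounded.
\end{proof}

\subsection*{Test polynomials}
Given integers $q,L,k\ge1$, put
\[
W(x)=\binom{q(k+x)-1}{qk}^{L}=\prod_{j=0}^{qk-1}\Big(\frac{qx+j}{j+1}\Big)^{L}.
\]
This polynomial has degree $D=qLk$ and a zero of order $L$ at each point $-j/q$, $0\le j<qk$. It is increasing on $[0,\infty)$, and $W(1/q)=1$. For $p\in\frac1q\N$ and $m\in\N$ define
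\begin{equation}\label{R}
R_{p,m}(y)=\sum_{i=0}^m\binom mi\,W(p+i)\,(-y)^i=W(p+y\partial_y)\,(1-y)^m .
\end{equation}

\begin{lem}\label{lem-R}
Let $A=2^{qL(qL+3)}$.

{\rm(i)} $R_{p,m}'=-mR_{p+1,m-1}$ for $m\ge1$, and hence
\[
R_{p,m}(y-\eps)=\sum_{i=0}^m\binom mi\eps^i\,R_{p+i,m-i}(y).
\]

{\rm(ii)} $|R_{p,m}(y)|\le A^{k+p}(1-y/2)^m$ for $0\le y\le1$.

{\rm(iii)} If $m>D$, then $R_{p,m}(1)=0$ and, for $x>-1$,
\begin{equation}\label{mellin}
-\int_0^1R_{p,m}'(y)\,y^x\,dy=F(x):=W(p-x)\prod_{i=1}^m\frac{i}{i+x}.
\end{equation}
\end{lem}
\begin{proof}
(i) Differentiate the sum in \eqref{R}, then apply Taylor's formula.

(ii) Let $\Delta$ be the forward difference. Newton's formula $W(p+x)=\sum_{i\le D}\Delta^iW(p)\binom xi$ and the identity $\binom{y\partial_y}{i}=y^i\partial_y^i/i!$ give
\[
R_{p,m}(y)=\sum_{i\le\min(D,m)}\Delta^iW(p)\binom mi(-y)^i(1-y)^{m-i}.
\]
For $i\le D$ we have $|\Delta^iW(p)|\le2^DW(p+D)$ and $y^i\le2^D(y/2)^i$. By the binomial theorem, $|R_{p,m}(y)|\le4^DW(p+D)(1-y/2)^m$. Finally $W(p+D)\le2^{qL(k+p+D)}$, which gives the claim.

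(iii) Write $\mathcal Mg=-\int_0^1g'(y)y^xdy$. The beta integral gives $\mathcal M(1-y)^m=\prod_{i=1}^m i/(i+x)$. If $g'(1)=0$, integration by parts gives $\mathcal M(yg')=-x\,\mathcal Mg$. The polynomial $(y\partial_y)^i(1-y)^m$ vanishes at $1$ to order at least $m-i$. So $R_{p,m}(1)=0$, and the identity for $\mathcal M$ can be applied $D$ times.
\end{proof}

The next lemma is the key estimate. It is proved in the Appendix.

\begin{lem}\label{lem-key}
Let $\nu$ have type $(q,L)$ and exponent $\alpha$. There are $t_1\ge2$ and $c_1>0$, depending only on $\nu,q,L$, such that the following holds for $k\ge t_1$, $m\ge t_1k$ and $p\in\frac1q\N$ with $p\le k$.

{\rm(a)} If $p\le\alpha$, then $|\int R_{p,m}\,d\nu|\le8^{-k}$.

{\rm(b)} If $p>\alpha$ and $\nu\ge0$, then $\int R_{p,m}\,d\nu\ge c_1m^{-\alpha}-8^{-k}$.
\end{lem}

\subsection{Main result}
Consider the polynomial of degree $N$ in the variable $a$,
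\begin{equation}\label{Phi}
\Phi_r(a)=\int R_{0,N}(f-a)\,d\lambda=\sum_{i=1}^{N}\binom Ni\binom{q(k+i)-1}{qk}^{L}\int(a-f)^i\,d\lambda .
\end{equation}
Its coefficients are integer combinations of $\#\lambda_0,\dots,\#\lambda_N$. Define
\begin{equation}\label{rho}
\rho_r=\max\Big(\{\tau_r-1/N\}\cup\{a\le\tau_r:\ \Phi_r(a)\le2^{-k}\}\Big).
\end{equation}
Thus $\rho_r$ is either an endpoint of $[\tau_r-1/N,\tau_r]$ or the largest root of $\Phi_r-2^{-k}$ in this interval. We first treat the case where the type is known.

\begin{thm}\label{th-root}
Let $\nu_f$ have type $(q,L)$ and exponent $\alpha$, and put $p_0=\lfloor\alpha\rfloor+1$. There is $t_0$ such that, whenever $t_0\le k\le r/t_0$,
\[
\tau_r-1/N\le\lf\le\rho_r\le\tau_r\qquad\mbox{and}\qquad\rho_r-\lf\le2^{-k/p_0}.
\]
\end{thm}
\begin{proof}
We take $t_0>\max(t_1,p_0)$ and enlarge it as needed. Since $k\ge t_0$ and $r\ge t_0^2$, both $k$ and $r$ may be assumed large. In particular $\tau_r-1/N\le\lf\le\tau_r$, by Lemma \ref{lem-crude} in the Appendix.

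By Lemma \ref{lem-R}(i),
\begin{equation}\label{taylor}
\Phi_r(\lf+\eps)=\sum_{p=0}^N\binom Np\eps^p\int R_{p,N-p}\,d\nu_f .
\end{equation}
Lemma \ref{lem-key} applies to each term with $p<k$, since $N-p\ge r\ge t_1k$. For $\eps=0$ it gives $|\Phi_r(\lf)|\le8^{-k}$. So $\lf$ belongs to the second set in \eqref{rho}, and therefore
\begin{equation}\label{located}
\lf\le\rho_r\le\tau_r\le\lf+1/N,\qquad\Phi_r(\rho_r)\le2^{-k}.
\end{equation}

Now let $0\le\eps\le1/N$, so that $\binom Np\eps^p\le1/p!$. By Lemma \ref{lem-R}(ii), the terms of \eqref{taylor} with $p\ge k$ have total absolute value at most $\sum_{p\ge k}A^{2p}/p!$. This is at most $8^{-k}$ for large $k$. For $p<k$ every integral in \eqref{taylor} is at least $-8^{-k}$, and the one with $p=p_0$ is at least $c_1N^{-\alpha}-8^{-k}$. Hence
\[
\Phi_r(\lf+\eps)\ \ge\ c_1N^{-\alpha}\binom N{p_0}\eps^{p_0}-(e+1)8^{-k}\ \ge\ 2\eps^{p_0}-2^{-k}
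\]
for large $N$, because $p_0>\alpha$. Take $\eps=\rho_r-\lf$. Then \eqref{located} yields $\eps^{p_0}\le2^{-k}$.
\end{proof}

\begin{rem}
Suppose that $f$ is analytic, $\lambda$ is normalized Lebesgue measure, and all global minimizers are interior and nondegenerate. By the analytic Morse lemma, $V(y)=y^{n/2}h(y)$ with $h$ analytic and $h(0)>0$. So one may take $q=2$ and $L=1$, and then $p_0=\lfloor n/2\rfloor+1$.
\end{rem}

In general neither the type nor $t_0$ is known. We remove this dependence by discarding parameter values whose predictions contradict each other, in the manner of Gold's identification by enumeration \cite{gold}.

For integers $1\le s\le t$ and $r\ge t^2$, let $\rho_r^{s,t}$ be the number \eqref{rho} with $q=s!$, $L=s$ and $k=\lfloor r/t\rfloor$. Put
\[
I_r^{s,t}=[\rho^{s,t}_r-2^{-k/t},\,\rho^{s,t}_r]\cap[\tau_r-1/N,\,\tau_r],\qquad
S_r^{s,t}=\bigcap_{t^2\le i\le r}I_i^{s,t}.
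\]
Order the pairs $(s,t)$ by $t$, and then by $s$. Let $[\ell_r,u_r]$ be the first nonempty interval among the finitely many $S_r^{s,t}$ with $t^2\le r$. If there is none, let $\ell_r=u_r=\tau_r$. This interval depends only on $\#\lambda_1,\dots,\#\lambda_{2r+1}$.

\begin{thm}\label{th-main}
{\rm(a)} For every continuous $f$ we have $\tau_r-1/N\le\ell_r\le u_r\le\tau_r$. Hence $\ell_r\to\lf$ and $u_r\to\lf$.

{\rm(b)} If the data are subanalytic, there are $c>0$ and $r_0$ such that for all $r\ge r_0$,
\[
\ell_r\le\ell_{r+1}\le\lf\le u_{r+1}\le u_r\qquad\mbox{and}\qquad u_r-\ell_r\le e^{-cr}.
\]
\end{thm}
\begin{proof}
Part (a) follows from the construction and from $\tau_r\to\lf$ \cite{lasserre}.

For (b), call $(s,t)$ \emph{persistent} if $S_r^{s,t}\neq\emptyset$ for all $r\ge t^2$. By Proposition \ref{prop-sub}, $\nu_f$ has type $(s!,s)$ for some $s$. Take an integer $t\ge\max(s,t_0,p_0)$, with $t_0$ given by Theorem \ref{th-root} for this type. For $r\ge t^2$ we have $t_0\le\lfloor r/t\rfloor\le r/t_0$, and so $\lf\in I_r^{s,t}$. Thus a persistent pair exists.

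Now let $(s,t)$ be the first persistent pair. Each of the finitely many earlier pairs has an empty intersection from some level on. Hence $[\ell_r,u_r]=S_r^{s,t}$ for all large $r$. These are nested nonempty compact intervals, so they have a common point. That point is within $1/N$ of $\tau_r$ for all large $r$, and therefore equals $\lf$. Finally, $S_r^{s,t}$ has length at most $2^{-\lfloor r/t\rfloor/t}$.
\end{proof}

\subsection{On global minimizers}
Suppose that the data are subanalytic and that $f$ has a unique minimizer $\x^*$. Let $\nu_j$ be the pushforward of $(x_j-x_j^*)\lambda$ by $f-\lf$. Fix a common type $(q,L)$ of $\nu_f,\nu_1,\dots,\nu_n$. By Proposition \ref{prop-sub}, $(s!,s)$ will do for every large $s$.

Given $t\ge1$, put $k=\lfloor r/t\rfloor$. Let $p_r$ be the least $p\in\frac1q\N\cap[0,k]$ such that $\int R_{p,N}(f-u_r)\,d\lambda>2^{-k}$, and set
\[
\hat\x_r=\frac{\int\x\,R_{p_r,N}(f-u_r)\,d\lambda}{\int R_{p_r,N}(f-u_r)\,d\lambda}.
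\]
This requires only $\int f^id\lambda$ and $\int x_jf^id\lambda$ for $i\le N$ and $j\le n$.

\begin{thm}\label{th-min}
For every sufficiently large $t$, the point $\hat\x_r$ is defined for all large $r$ and satisfies $\|\hat\x_r-\x^*\|_\infty\le2^{-\lfloor r/t\rfloor}$.
\end{thm}
\begin{proof}
Let $\alpha$ be the exponent of $\nu_f$ and put $p^*=\alpha+1/q$. The {\L}ojasiewicz inequality \cite[Theorem 6.4]{bm} gives $\|\x-\x^*\|\le C(f(\x)-\lf)^\theta$ on $\om$, for some $C,\theta>0$. Hence $|\nu_j([0,y])|\le Cy^\theta\nu_f([0,y])$. By \eqref{leading}, the exponent of $\nu_j$ exceeds $\alpha$, so it is at least $p^*$.

Let $c$ be as in Theorem \ref{th-main}. Take $t$ larger than $\log(8A)/c$ and than the constants $t_1$ of the $n+1$ measures. For large $r$ we have $\eps:=u_r-\lf\in[0,e^{-cr}]$. So for $p\le p^*$, $y\in[0,1]$ and large $r$, Lemma \ref{lem-R} gives
\[
|R_{p,N}(y-\eps)-R_{p,N}(y)|\le A^{k+p}\big((1+A\eps)^N-1\big)\le8^{-k}.
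\]
By Lemma \ref{lem-key}, the integral $\int R_{p,N}(f-u_r)\,d\lambda$ is then at most $2\cdot8^{-k}$ for $p\le\alpha$. For $p=p^*$ it is at least $c_1N^{-\alpha}-2\cdot8^{-k}>2^{-k}$. Thus $p_r=p^*$. Lemma \ref{lem-key}(a), applied to $\nu_j$, gives
\[
\Big|\int(x_j-x_j^*)\,R_{p^*,N}(f-u_r)\,d\lambda\Big|\le(1+\operatorname{diam}\om)\,8^{-k}.
\]
Dividing, we obtain $\|\hat\x_r-\x^*\|_\infty\le(1+\operatorname{diam}\om)4^{-k}\le2^{-k}$ for large $r$.
\end{proof}

If $\mathbf z_r$ is a point of $\om$ nearest to $\hat\x_r$, then $f(\mathbf z_r)$ is an upper bound on $\lf$ at every level where it is defined. It converges exponentially, because the {\L}ojasiewicz inequality also bounds $f-\lf$ by a multiple of a positive power of $\|\x-\x^*\|$.

\subsection{On optimality}
Here $\om=[0,1]$ and $\lambda$ is Lebesgue measure. A \emph{rule} is an arbitrary sequence of maps $E_r:\R^{2r+1}\to\R$. We write $E_r(f)$ for the value of $E_r$ at $(\#\lambda_1,\dots,\#\lambda_{2r+1})$.

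\begin{thm}\label{th-opt}
Let $(E_r)$ be any rule.

{\rm(i)} For every $c>0$ there is an analytic $f$ such that $|E_r(f)-\lf|\ge e^{-cr}$ for infinitely many $r$.

{\rm(ii)} There is $f\in C^\infty[0,1]$ such that $\limsup_r r^{2+\gamma}|E_r(f)-\lf|=\infty$ for every $\gamma>0$.

{\rm(iii)} Fix $r$. If $E_r(f)\ge\lf$ for all analytic $f$, then $E_r(f)\ge\tau_r$ for all analytic $f$.
\end{thm}
\begin{proof}
Parts (i) and (ii) are proved in the Appendix. Part (iii) combines Gauss quadrature with the maximum entropy construction \cite{mead}.

The case of constant $f$ is trivial. Otherwise $\lf<\tau_r$, and we fix $a\in(\lf,\tau_r)$. On polynomials of degree at most $N$, the form $\varphi(P)=\int P\,d\#\lambda$ is given by a quadrature with positive weights and $r+1$ nodes in $[\tau_r,\uf)\subset(a,\uf)$. A nonzero $P$ of degree at most $N$ cannot have $r+1$ double zeros. So $\varphi(P)>0$ if $P\ne0$ and $P\ge0$ on $[a,\uf]$.

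It follows that the convex function $P\mapsto\int_a^{\uf}e^{P(y)}dy-\varphi(P)$ tends to $+\infty$ along every ray from $0$. It therefore has a minimizer $P^*$. Its gradient vanishes there, so the density $e^{P^*}$ on $[a,\uf]$ has moments $\#\lambda_0,\dots,\#\lambda_N$. The inverse $\tilde f$ of its distribution function is analytic on $[0,1]$, has minimum $a$, and has the same pushforward moments as $f$ through order $N$. Hence $E_r(f)=E_r(\tilde f)\ge a$. Let $a\uparrow\tau_r$.
\end{proof}

\subsection{Link with tri-diagonal matrices}
Gauss quadrature gives $\int P\,d\#\lambda=\mathbf e_0^TP(J_r)\mathbf e_0$ for $\deg P\le2r+1$, where $\mathbf e_0=(1,0,\dots,0)^T$. So $J_r$ determines the moments used above, and
\[
\Phi_r(a)=\mathbf e_0^T\,R_{0,N}(J_r-aI)\,\mathbf e_0 .
\]
The bound $\tau_r$ uses one eigenvalue of $J_r$. The polynomial $\Phi_r$ uses all of them, weighted by the squared first components of the unit eigenvectors.

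\subsection*{Discussion}
The constants $c$ and $r_0$ in Theorem \ref{th-main} depend on the instance, as they must by Theorem \ref{th-opt}(i) and (iii). Prior information can replace $r_0$. Suppose that the type and a constant $K$ in \eqref{remainder} below are known. Then the proof of Lemma \ref{lem-key}(a) shows that $\rho_r\ge\lf$ as soon as $2\le k\le N/(32A^3K)^2$.

All statements assume exact moments. The sum \eqref{Phi} involves heavy cancellation, and we make no claim about fixed-precision arithmetic or about small $r$.

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem-key}}
Constants below may depend on $\nu,q,L$, but not on $k,m,p$. We take $t_1>qL$, so that $m>D$, and enlarge $t_1$ as needed. Note that $m\ge t_1^2$.

\emph{Step 1: truncation.} Let $V_k$ be the sum of the terms of \eqref{expansion} with $j<qk$. There is $K\ge1$ such that
\begin{equation}\label{remainder}
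|V(y)-V_k(y)|\le K^ky^{k-1}\qquad(0<y\le1,\ k\ge1).
\end{equation}
To see this, fix $y_0\in(0,1)$ such that \eqref{expansion} holds on $(0,y_0]$ and $K_0y_0^{1/q}\le1/2$. On $(0,y_0]$ the difference is at most $2K_0^{qk+1}y^k\sum_{l<L}\log^l(1/y)$, and $y\sum_{l<L}\log^l(1/y)$ is bounded. On $[y_0,1]$ the difference is $O(kK_0^{qk})$, while $y^{k-1}\ge y_0^k$.

Since $R_{p,m}(1)=0$, Fubini's theorem gives $\int R_{p,m}\,d\nu=-\int_0^1R_{p,m}'V\,dy$. Put $G=-\int_0^1R_{p,m}'V_k\,dy$ and $C_1=4A^3K$. By Lemma \ref{lem-R}(i), (ii) and \eqref{remainder},
\[
\Big|\int R_{p,m}\,d\nu-G\Big|\le mA^{3k}K^k\int_0^\infty y^{k-1}e^{-my/4}dy\le C_1\Big(\frac{C_1k}{m}\Big)^{k-1}.
\]
If $k\ge2$ and $m\ge64C_1^2k$, this is at most $64^{-(k-1)}\le8^{-k}$. It remains to estimate $G$.

\emph{Step 2: annihilation.} Differentiating \eqref{mellin} in $x$ gives
\begin{equation}\label{G}
G=\sum_{j<qk}\ \sum_{l<L}c_{jl}\,(-1)^lF^{(l)}(j/q).
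\end{equation}
The function $F$ vanishes to order $L$ at every $j/q\in[p,k)$. So exactly the indices with $\alpha\le j/q\le p-1/q$ remain in \eqref{G}. If $p\le\alpha$ there are none, and (a) follows.

\emph{Step 3: positivity.} Let $\nu\ge0$ and $p>\alpha$. On $[0,p-1/q]$ we have $F>0$ and
\[
\Lambda(x):=-\frac{F'(x)}{F(x)}=\sum_{j=0}^{qk-1}\frac{qL}{q(p-x)+j}+\sum_{i=1}^m\frac1{i+x}.
\]
Since $q(p-x)\ge1$ and $k\le m$, on this interval
\begin{equation}\label{Lambda}
\log\frac m{x+1}\le\Lambda(x),\qquad 0<\Lambda(x)\le C\log m,\qquad|\Lambda^{(l)}(x)|\le C\quad(1\le l<L).
\end{equation}
By induction on $l$, the quotient $(-1)^lF^{(l)}/F$ equals $\Lambda^l$ plus a fixed polynomial in $\Lambda,\dots,\Lambda^{(l-1)}$ of degree less than $l$ in $\Lambda$. Hence, uniformly on $[0,p-1/q]$,
\begin{equation}\label{derivs}
(-1)^lF^{(l)}=F\cdot\big(\Lambda^l+O(\log^{l-1}m)\big)\qquad(l<L).
\end{equation}
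With $c_*>0$ and $\beta$ as in \eqref{leading}, the terms of \eqref{G} with $j=q\alpha$ add up to
\[
F(\alpha)\big(c_*\Lambda(\alpha)^\beta+O(\log^{\beta-1}m)\big).
\]
By the first bound in \eqref{Lambda}, this is at least $c_*F(\alpha)/2$ for large $m$.

The other terms are evaluated at points $x=\alpha+i/q$ with $i\ge1$ and $x+1\le2k$. Integrating the first bound in \eqref{Lambda} from $\alpha$ to $x$ gives
\[
\frac{F(x)}{F(\alpha)}\le\Big(\frac{x+1}m\Big)^{i/q}\le\Big(\frac{\alpha+i+1}m\Big)^{1/q}\Big(\frac2{t_1}\Big)^{(i-1)/q}.
\]
Choose $t_1$ so that $K_0(2/t_1)^{1/q}\le1/2$. By \eqref{derivs} and $|c_{jl}|\le K_0^{j+1}$, these terms have total absolute value at most
\[
C\,F(\alpha)\,m^{-1/q}\log^Lm\,\sum_{i\ge1}(\alpha+i+1)2^{-i}.
\]
This is at most $c_*F(\alpha)/4$ for large $m$, and so $G\ge c_*F(\alpha)/4$. Finally $W(p-\alpha)\ge W(1/q)=1$, so
\[
F(\alpha)\ge\exp\Big(-\alpha\sum_{i=1}^m\frac1i\Big)\ge(em)^{-\alpha}.
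\]
This proves (b). \qed

\subsection*{A crude bound for $\tau_r$}
The following is a weak form of the argument in \cite{slot}.

\begin{lem}\label{lem-crude}
If $\nu_f$ has a type, then $\lf\le\tau_r\le\lf+1/N$ for all large $r$.
\end{lem}
\begin{proof}
The first inequality is clear from \eqref{tau}. Let $h=1/N$ and $P(y)=T_r\big(\frac{1+h-2y}{1-h}\big)$, where $T_r$ is the Chebyshev polynomial. Then $|P|\le1$ on $[h,1]$, and $P\ge T_r(1+h)\ge\frac12(1+\sqrt h)^r$ on $[0,h/2]$. Therefore
\[
\int(y-h)P^2\,d\nu_f\le1-\frac h8\,V(h/2)\,(1+\sqrt h)^{2r}.
\]
By \eqref{leading} the right side is negative for large $r$. Then $\tau_r\le\lf+h$ by \eqref{tau}.
\end{proof}

\subsection*{Proof of Theorem \ref{th-opt}(i) and (ii)}
We first show how to correct moments by changing a density. Write $\|P\|_{[a,b]}$ for the maximum of $|P|$ on $[a,b]$.

\begin{lem}\label{lem-correct}
Let $g\in C^1[0,1]$ have range $[a,b]$ with $a<b$. Let $\varphi$ be a linear form on the polynomials of degree at most $m$, with $|\varphi(P)|\le B\|P\|_{[a,b]}$. Then there is a polynomial $H$ of degree at most $m$ such that $\int_0^1P(g)H(g)\,dx=\varphi(P)$ for all such $P$, and
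\[
\|H\|_{[a,b]}\le B\,(m+1)^2\,\|g'\|_\infty/(b-a).
\]
\end{lem}
\begin{proof}
The form $\int_0^1P(g)H(g)dx$ is an inner product, so $H$ exists. Expansion in Legendre polynomials gives $\|H\|_{[a,b]}^2\le\frac{(m+1)^2}{b-a}\int_a^bH^2dy$. Moreover
\[
\int_a^bH^2dy\le\|g'\|_\infty\int_0^1H(g)^2dx=\|g'\|_\infty\,\varphi(H)\le\|g'\|_\infty B\,\|H\|_{[a,b]}.\qedhere
\]
\end{proof}

We work with pairs $(g,w)$ of functions on $[0,1]$, where $w>0$ and $\int w\,dx=1$. The \emph{moments} of a pair are $\int g^iw\,dx$, $i\ge0$, and its \emph{minimum} is $\min g$. We use the following conventions.

\begin{itemize}
\item In case (i), a pair is \emph{admissible} if $g$ is affine and strictly increasing and $w$ is a polynomial. For every $j$, $\|\cdot\|_j$ is the maximum norm on the Bernstein ellipse of $[0,1]$ with parameter $e^{c/4}$, and $\eps_j(r)=e^{-cr}$.
\item In case (ii), a pair is \emph{admissible} if $g,w\in C^\infty$, and $g$ is nonconstant and equals its minimum on some nonempty open interval. Here $\|\cdot\|_j$ is the $C^j$ norm, and $\eps_j(r)=r^{-2-1/j}$.
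\end{itemize}

\begin{lem}\label{lem-twins}
Let $(g,w)$ be admissible, and let $N_0,j\ge1$ and $\eta>0$. For all large $r$ there are two admissible pairs with the following properties. Both lie within $\eta$ of $(g,w)$ in $\|\cdot\|_j$. Both have the moments of $(g,w)$ through order $N_0$. Their moments agree with each other through order $N=2r+1$. Their minima differ by $4\eps_j(r)$.
\end{lem}
\begin{proof}
We may assume $\eta<\min w$, which keeps the new densities positive. Their total mass is preserved with the moment of order $0$. We use Markov's inequality $\|P'\|_{[a,b]}\le2m^2\|P\|_{[a,b]}/(b-a)$ for $\deg P\le m$. Implied constants do not depend on $r$.

\emph{Case (i).} The first pair is $(g,w)$. Let $\delta=4e^{-cr}$ and $\tilde g=g-\delta(1-x)$. The range of $\tilde g$ contains that of $g$. So Lemma \ref{lem-correct} applies to $\tilde g$ and $\varphi(P)=\int(P(g)-P(\tilde g))w\,dx$, with $m=N$ and $B=O(\delta N^2)$. The second pair is $(\tilde g,w+H(\tilde g))$, and it has the moments of $(g,w)$ through order $N$. The polynomial $H(\tilde g)$ has degree at most $N$ and is $O(\delta N^4)$ on $[0,1]$. By Bernstein's inequality, $\|H(\tilde g)\|_j=O(\delta N^4e^{cN/4})\to0$.

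\emph{Case (ii).} Let $g=a=\min g$ on an open interval $I$. Fix $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on a subinterval. Put $M=j(2j+2)$. The functions $1,\chi,\dots,\chi^M$ are linearly independent on $I$. So there are $v_0,\dots,v_M\in C_c^\infty(I)$ such that $\int_I\chi^iv_l\,dx$ equals $1$ for $i=l$ and $0$ otherwise. Fix $\theta>0$ so small that
\[
\sum_{i\le M}|(1+\theta)^{-i}-1|\,\|v_i\|_j<\eta/2,
\]
and put
\[
\delta=4\eps_j(r)/\theta,\qquad g^0=g-\delta\chi,\qquad g^1=g-(1+\theta)\delta\chi .
\]
The minima of $g^0$ and $g^1$ differ by $4\eps_j(r)$, and both are attained on $\{\chi=1\}$.

Apply Lemma \ref{lem-correct} to $g^0$ and $\varphi(P)=\int(P(g)-P(g^0))w\,dx$, with $m=N_0$. This gives $w^0$ with $\|w^0-w\|_j=O(\delta)$, such that $(g^0,w^0)$ has the moments of $(g,w)$ through order $N_0$. This is the first pair.

Next let
\[
v=\sum_{i\le M}\big((1+\theta)^{-i}-1\big)\Big(\int_I\chi^iw^0dx\Big)v_i .
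\]
Then $\|v\|_j<\eta/2$, and $\int_I((1+\theta)\chi)^i(w^0+v)\,dx=\int_I\chi^iw^0dx$ for $i\le M$. For $\deg P\le N$ consider
\[
\varphi(P)=\int_0^1\big(P(g^0)\,w^0-P(g^1)(w^0+v)\big)\,dx .
\]
The integrand vanishes outside $I$. On $I$, expand $P$ at $a$; the terms of order at most $M$ cancel after integration. By Markov's inequality for the remainder, Lemma \ref{lem-correct} applies to $g^1$ and $\varphi$, with $m=N$ and $B=O((\delta N^2)^{M+1})$. The second pair is $(g^1,w^0+v+H(g^1))$, and it has the moments of the first through order $N$. By Markov's inequality again,
\[
\|H(g^1)\|_j=O\big(N^{2j+2}(\delta N^2)^{M+1}\big)=O(r^{-1/j})\to0.\qedhere
\]
\end{proof}

We can now finish the proof. Start from an admissible pair $(g_0,1)$, where $g_0$ has range $[0,1/2]$, and put $r_0=0$ and $e_0=1$. At stage $j\ge1$, apply Lemma \ref{lem-twins} to $(g_{j-1},w_{j-1})$ with
\[
N_0=2r_{j-1}+1,\qquad\eta=2^{-j-2}\min_{i<j}e_i ,
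\]
and with a large $r=r_j>r_{j-1}$. Put $e_j=\eps_j(r_j)$. The map $E_{r_j}$ takes the same value on the moments of the two resulting pairs. So it misses the minimum of one of them by at least $2e_j$. Call that pair $(g_j,w_j)$.

The pairs converge to a pair $(g,w)$, which is analytic in case (i) and $C^\infty$ in case (ii). It satisfies $w\ge3/4$, and the range of $g$ has length at most $1$. For each $j$, it has the moments of $(g_j,w_j)$ through order $2r_j+1$, and $|\min g-\min g_j|\le e_j$.

Let $\psi$ be the inverse of $x\mapsto\int_0^xw$, and put $f=g\circ\psi$. Then $f$ has the required regularity, $\lf=\min g$, and $\int_0^1f^idx=\int_0^1g^iw\,dx$ for all $i$. Hence $|E_{r_j}(f)-\lf|\ge\eps_j(r_j)$ for every $j\ge1$, which proves (i) and (ii). \qed

\section{Conclusion}

How well the matrix $J_r$ determines the global minimum depends on the regularity of the problem. For $C^\infty$ functions on an interval, the rate of the smallest eigenvalue proved in \cite{slot} has the best possible exponent. For analytic and subanalytic problems, the same matrix yields two-sided bounds that converge exponentially, and no faster rate holds for all analytic functions.

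The functions in Theorem \ref{th-opt}(i) need not be polynomials, so faster convergence is not excluded for polynomial data. For such data it also remains to bound $c$ and $r_0$ in terms of the dimension, the degree and the size of the coefficients.

\end{document}
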